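\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mA}{{\bm A}}\newcommand{\mB}{{\bm B}}\newcommand{\mC}{{\bm C}}
\newcommand{\mG}{{\bm G}}\newcommand{\mH}{{\bm H}}\newcommand{\mI}{{\bm I}}
\newcommand{\mK}{{\bm K}}\newcommand{\mL}{{\bm L}}\newcommand{\mV}{{\bm V}}
\newcommand{\cE}{\mathcal{E}}\newcommand{\cP}{\mathcal{P}}\newcommand{\cW}{\mathcal{W}}
\newcommand{\opt}{\mathrm{OPT}}
\DeclareMathOperator{\KL}{KL}\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}

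\title{Online and Streaming Maximum Likelihood for\\ Nonsymmetric Determinantal Point Processes,\\ up to a Constant per Item}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we prove approximation guarantees for maximum likelihood learning of Nonsymmetric Determinantal Point Processes (NDPPs) whose kernels satisfy $\mL+\mL^\top\succeq0$. The data is an arbitrary stream of $T$ nonempty baskets over $n$ items. We show that this nonconvex problem agrees with a convex program over matching polytopes, up to $3.33$ nats per observed item. This gives a one-pass algorithm which always holds a valid (full-rank) NDPP kernel, stores $O(n^2)$ numbers, and processes a basket $S$ in time $\mathrm{poly}(|S|,\log n)$. Its expected log loss exceeds that of the best kernel in hindsight by at most $3.33$ per observed item, plus $O(n^2\log n\log 2T)$. A second one-pass algorithm outputs a single kernel for the whole stream, with the same constant and no additive term. To compete with kernels of rank $r$, a summary of $n\cdot\mathrm{poly}(r,\log n)$ words suffices. We also show that fitting a stream to within any constant per item needs $\Omega(n^2)$ bits when the rank is unrestricted. Assuming that noisy sparse parities are hard, no polynomial-time learner can remove the loss per item.
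\end{abstract}

\section{Introduction}

A Determinantal Point Process (DPP) gives each set of items a probability proportional to a principal minor of a kernel matrix. DPPs are a standard model for subset selection \citep{kt12}. With a symmetric kernel, items can only repel each other. Nonsymmetric DPPs (NDPPs) also allow attraction, such as between a printer and its ink, and for this reason they fit shopping baskets better \citep{g19,g21}.

NDPPs are trained by maximum likelihood. The objective is nonconvex, and the usual method is many passes of gradient ascent. \citet{r21} posed the online version of the problem: keep a likelihood-maximizing kernel as baskets arrive, in one pass, with memory independent of the stream length and update time sublinear in the number of items $n$. Their algorithm meets the resource bounds by replacing the normalizing determinant with one that involves only the current basket. They bound its time and space, but not the likelihood that it reaches.

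To our knowledge, no such bound was known even offline. For symmetric kernels, the known guarantee comes from treating the items as independent and applying Hadamard's inequality \citep{gjwx22}. This ignores attraction, which can be worth a great deal. On some streams \emph{every} symmetric kernel loses $\frac12\log n-O(1)$ nats per observed item to the best NDPP (Section~\ref{sec:lower}). We show that all of this gain, up to an absolute constant, can be obtained efficiently and online. The constant is
\[
c_0=\tfrac{3}{2e}+\tfrac32+\gamma+\log2=3.322\ldots,
\]
where $\gamma$ is Euler's constant. Our contributions are as follows.

\medskip\noindent\textbf{Convex Relaxation:} The optimal NDPP log-likelihood of any data set is determined, up to $c_0$ per observed item, by a convex program (Theorem~\ref{thm:relax}). The program explains each basket as a union of singletons and pairs. One direction rests on an extension of Hadamard's inequality to nonsymmetric matrices (Theorem~\ref{thm:had}). The other rounds a solution of the program to an NDPP kernel.

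\medskip\noindent\textbf{Online Learning:} We give an algorithm that meets the resource bounds of \citet{r21}. It predicts an arbitrary stream as well as the best kernel in hindsight, up to $c_0+\epsilon$ per item and an additive term logarithmic in the stream length (Theorem~\ref{thm:online}). An update touches only the parameters inside the current basket.

\medskip\noindent\textbf{Streaming Maximum Likelihood:} After one pass, we compute in polynomial time a kernel whose likelihood on the whole stream is optimal up to $c_0+\epsilon$ per item (Theorem~\ref{thm:stream}). Against low-rank kernels, the memory used during the pass is nearly linear in $n$ (Theorem~\ref{thm:lowrank}).

\medskip\noindent\textbf{Lower Bounds:} Against kernels of unrestricted rank, the factor $n^2$ is necessary in both the additive term and the streaming memory (Theorem~\ref{thm:space}). If noisy sparse parities are hard, then no polynomial-time learner has regret $\mathrm{poly}(n)\,T^{1-\Omega(1)}$ (Theorem~\ref{thm:hard}).

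\medskip
All results concern the unregularized likelihood, nonempty baskets, and kernels with $\mL+\mL^\top\succeq0$. The guarantees hold in expectation over the algorithm's coins. The kernels we output have full rank, even when the comparator has low rank.

\begin{table}[h]
\caption{Our algorithms, for fixed $\epsilon$. The stream has $T$ baskets of size at most $k$, and $N$ items in total. In the last two rows the kernel is computed on request, in $\mathrm{poly}(n)$ time and working space.}
\vspace{1mm}\centering\footnotesize\setlength{\tabcolsep}{4pt}
\begin{tabular}{@{}lllll@{}}
\toprule
\textbf{Problem}&\textbf{Comparator}&\textbf{Excess Loss}&\textbf{Update Time}&\textbf{Space}\\
\midrule
Online (Thm.~\ref{thm:online})&any rank&$(c_0+\epsilon)N+O(n^2\log n\log 2T)$&$\mathrm{poly}(k,\log n)$&$O(n^2)$\\
Streaming (Thm.~\ref{thm:stream})&any rank&$(c_0+\epsilon)N$&$O(k)$&$O(kn^2\log^2n)$\\
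Streaming (Thm.~\ref{thm:lowrank})&rank $\le r$&$(c_0+\epsilon)N$&$O(k)$&$n\cdot\mathrm{poly}(r,\log n)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

For symmetric DPPs, \citet{gjwx22} proved that maximum likelihood is NP-hard. They also showed that a diagonal kernel approximates the optimal log loss within a factor $1+O(1/\log n)$ when each item lies in an $O(1/n)$ fraction of the baskets. Corollary~\ref{cor:mult} gives a guarantee of this form for NDPPs. Moment methods recover a symmetric or signed kernel from samples of the model, under conditions on the kernel \citep{u17,b18}. For NDPPs, \citet{g19,g21} developed gradient-based learning, and \citet{gl26} study identification and estimation. Approximation guarantees are known for MAP inference, where the kernel is given \citep{av21}, and that problem has also been studied in one pass \citep{r21,r22}.

We use several ideas from other areas. Our rounding is the random skew-symmetric estimator of \citet{gg81}, in the Gaussian form analyzed by \citet{b99}. Lemma~\ref{lem:entropy} is a version, with unmatched vertices allowed, of the perfect-matching entropy inequality conjectured by \citet{aov18} and proved by \citet{o26}. The idea of proving it through the dimensions of faces belongs to the latter preprint. Our update rule is modelled on Soft-Bayes \citep{oll17}, and our low-rank summary uses the max-norm in the manner of \citet{ss05}. Our hardness result adapts the idea of \citet{n23}, who embedded noisy parities in free fermion distributions.

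\section{Preliminaries}

\paragraph{Notation.} Matrices are bold capitals, $[n]=\{1,\dots,n\}$ with $n\ge2$, and logarithms are natural unless marked. For a nonnegative vector $w$, we write $|w|$ for the sum of its entries. Running times count real arithmetic operations, elementary functions and random draws at unit cost.

A real matrix $\mL$ is \emph{nPSD} if $\mL+\mL^\top\succeq0$. Its principal minors are then nonnegative, and it defines the NDPP
\[
P_\mL(S)=\frac{\det(\mL_S)}{\det(\mI+\mL)},\qquad S\subseteq[n].
\]
The kernels $\mV^\top\mV+\mB^\top\mC\mB$ of \citet{g21} and \citet{r21}, with $\mV,\mB\in\R^{d\times n}$ and $\mC$ skew-symmetric, are nPSD of rank at most $2d$. The \emph{marginal kernel} $\mK=\mL(\mI+\mL)^{-1}$ satisfies $\Pr_{Y\sim P_\mL}[S\subseteq Y]=\det(\mK_S)$. In particular $P_\mL(S)\le\det(\mK_S)$, and the expected size of $Y$ is $\mu(\mL)=\tr\mK$.

The \emph{loss} of $\mL$ on $S$ is $\ell_S(\mL)=-\log P_\mL(S)$. For a stream of nonempty baskets $S_1,\dots,S_T$, put
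\[
N=\sum_{t=1}^T|S_t|,\qquad \opt=\inf_{\mL\ \mathrm{nPSD}}\ \sum_{t=1}^T\ell_{S_t}(\mL).
\]
We write $\opt_r$ for the infimum over nPSD kernels of rank at most $r$. The next lemma is proved in Appendix~\ref{app:relax}.

\begin{lemma}\label{lem:basic}
The marginal kernel of an nPSD matrix satisfies $\mK^\top\mK\preceq(\mK+\mK^\top)/2$. The infima $\opt$ and $\opt_r$ do not change if we require $\mu(\mL)\le N/T$.
\end{lemma}

\section{A Convex Relaxation of the NDPP Likelihood}

In this section, we replace the NDPP loss by a convex function and bound the error in both directions.

\subsection{The Pairing Loss}

A \emph{block} is a set of one or two items. Let $\cE(S)$ be the set of blocks inside $S$, let $\cE=\cE([n])$, and let $M=|\cE|=n(n+1)/2$. For $w\in\R^\cE$ we abbreviate $w_{\{i\}}$ and $w_{\{i,j\}}$ to $w_i$ and $w_{ij}$. A \emph{pairing} of $S$ is a partition of $S$ into blocks. Let $\cP(S)\subseteq\R^\cE$ be the convex hull of the indicator vectors of pairings of $S$. This is the matching polytope of the complete graph on $S$, with singletons as slack variables. One can optimize a linear function over it in time $\mathrm{poly}(|S|)$ \citep{e65}.

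\begin{definition}[Pairing loss]
For $w\in\R^\cE_{\ge0}$, let
\[
D_S(w)=\min_{x\in\cP(S)}\KL(x\|w),\qquad \KL(x\|w)=\sum_{b\in\cE}\Big(x_b\log\frac{x_b}{w_b}-x_b+w_b\Big).
\]
Here $x_b\log(x_b/w_b)$ is $0$ if $x_b=0$, and $+\infty$ if $x_b>0=w_b$.
\end{definition}

Since $\KL$ is nonnegative and jointly convex, $D_S$ is nonnegative and convex. Also,
\begin{equation}\label{eq:floor}
D_S(w+f)\le D_S(w)+|f|\qquad\text{for all }f\in\R^\cE_{\ge0}.
\end{equation}

\subsection{From Kernels to Weights and Back}

\begin{theorem}\label{thm:had}
Let $\mK\in\R^{n\times n}$ be nPSD. Put $\omega_i=K_{ii}$ and $\omega_{ij}=(K_{ij}-K_{ji})^2/4$. For every nonempty $S\subseteq[n]$,
\[
\det(\mK_S)\le\max_{x\in\cP(S)}\ \prod_{b:\,x_b>0}\Big(\frac{\omega_b}{x_b}\Big)^{x_b}.
\]
\end{theorem}

For symmetric $\mK$ the right side is $\prod_{i\in S}K_{ii}$, which is Hadamard's inequality. In general, it matters that $x$ satisfies the odd-set constraints of the matching polytope as well as the degree constraints. This is what allows us to round.

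Given positive weights $w$ and independent standard Gaussians $g_{ij}$, define the random kernel $\mL(w)$ by
\begin{equation}\label{eq:round}
L(w)_{ii}=w_i,\qquad L(w)_{ij}=-L(w)_{ji}=g_{ij}\sqrt{w_{ij}}\quad(i<j).
\end{equation}
Its symmetric part is a positive diagonal matrix, so it is always nPSD. Let $c_1=\frac3{2e}$ and $c_2=\frac32+\gamma+\log2$, so that $c_0=c_1+c_2$.

\begin{theorem}\label{thm:relax}
\begin{enumerate}
\item[(a)] Let $\mL$ be nPSD, form $\omega$ from its marginal kernel as in Theorem~\ref{thm:had}, and put $u=\omega/e$. Then $|u|\le c_1\mu(\mL)$, and $D_S(u)\le\ell_S(\mL)+c_1\mu(\mL)$ for every nonempty $S$.
\item[(b)] For every positive $w$ and nonempty $S$, we have $\E\,\ell_S(\mL(w))\le D_S(w)+c_2|S|$.
\end{enumerate}
Consequently, for every stream,
\[
-c_1N\ \le\ \opt-\inf_{w\ge0}\sum_{t=1}^TD_{S_t}(w)\ \le\ c_2N.
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:relax}.

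\section{Online Learning}

\subsection{Online Setting}

\begin{definition}[Online learning with log loss]
A stream of nonempty baskets is fixed in advance and is otherwise arbitrary. Before seeing $S_t$, the learner holds an nPSD kernel $\mL_t$. It then pays $\ell_{S_t}(\mL_t)$, updates its kernel, and discards $S_t$.
\end{definition}

Following \citet{r21}, we want the number of stored values to be independent of $T$, and the update time to be sublinear in $n$ for small baskets. Here each basket is scored before it is seen. Section~\ref{sec:stream} treats their in-sample objective, where one kernel is scored on all past baskets.

\subsection{Online Algorithm}

\begin{algorithm}[h]
\caption{\textsc{Online-Pairing}: Online learning for NDPPs}\label{alg:online}
\begin{algorithmic}[1]
\State \textbf{Input:} A stream $S_1,S_2,\dots$ and $\epsilon\in(0,1]$
\State \textbf{Output:} An nPSD kernel $\mL_t$ at every time $t$
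\State $\delta\gets\epsilon/6$; draw the Gaussians in \eqref{eq:round}
\For{$t=1,2,\dots$}
\If{$t\in\{1,2,4,8,\dots\}$}\Comment{start a new epoch}
\State $w_b\gets1/M$ for all $b\in\cE$; \ $\eta\gets(\log M)/(\delta t)$
\EndIf
\State $w^t\gets w$; hold $\mL_t=\mL(w^t)$; receive $S_t$
\State Find $x\in\cP(S_t)$, positive on $\cE(S_t)$, that satisfies \eqref{eq:proj}
\State $w\gets(w+\eta x)/(1+\eta)$
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Outline of Algorithm~\ref{alg:online}:} The algorithm keeps one weight for each block. When a basket arrives, it finds the fractional pairing $x$ that best explains the basket under the current weights. It suffices to minimize $\KL(x\|w)$ approximately, in the sense that
\begin{equation}\label{eq:proj}
\sum_{b\in\cE(S_t)}(x_b-y_b)\log\frac{x_b}{w_b}\le\delta\qquad\text{for all }y\in\cP(S_t).
\end{equation}
The weights then move towards $x$. Outside the basket this only multiplies them by a common factor, which is applied lazily. The algorithm computes no determinants.

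\begin{theorem}\label{thm:online}
For every stream of nonempty baskets and every $T$, Algorithm~\ref{alg:online} satisfies
\[
\E\sum_{t=1}^T\ell_{S_t}(\mL_t)\le\opt+(c_0+\epsilon)N+O\big(\epsilon^{-1}n^2\log n\log 2T\big).
\]
It stores $O(n^2)$ numbers, processes $S_t$ in time $\mathrm{poly}(|S_t|,\log n,1/\epsilon)$, and returns any entry of $\mL_t$ in time $O(1)$.
\end{theorem}

The proof is in Appendix~\ref{app:online}.

\section{Streaming Maximum Likelihood}\label{sec:stream}

We now ask for one kernel that fits all the baskets seen so far. The request may come at any time $T$.

\subsection{Kernels of Arbitrary Rank}

The algorithm keeps a uniform reservoir sample of the baskets \citep{v85}. On request, it runs Algorithm~\ref{alg:online} on random draws from the stream, averages the iterates, and rounds the average by \eqref{eq:round}. Averaging is justified by the convexity of $D_S$.

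\begin{theorem}\label{thm:stream}
Let $\epsilon\in(0,1]$, and suppose that the baskets have between $1$ and $k$ items. There is a one-pass algorithm with $O(k\epsilon^{-2}n^2\log^2(n/\epsilon))$ words of memory and update time $O(k)$ which, on request, computes in time $\mathrm{poly}(n,1/\epsilon)$ an nPSD kernel $\widehat\mL$ with
\[
\E\sum_{t=1}^T\ell_{S_t}(\widehat\mL)\le\opt+(c_0+\epsilon)N.
\]
\end{theorem}

When no item is very popular, the error is of lower order than the optimum.

\begin{corollary}\label{cor:mult}
Suppose that every item lies in at most a fraction $p<1$ of the baskets. With $\epsilon=0.1$, the expected total loss of $\widehat\mL$ is at most $\big(1+7/\log(1/p)\big)\opt$.
\end{corollary}

\subsection{Low-Rank Kernels}

A kernel of rank $r$ gives probability zero to baskets with more than $r$ items, so we assume that there are none.

\begin{theorem}\label{thm:lowrank}
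Let $\epsilon\in(0,1]$, and suppose that the baskets have between $1$ and $r\le n$ items. There is a one-pass algorithm that keeps a summary of $n\cdot\mathrm{poly}(r,\log n,1/\epsilon)$ words, with update time $O(|S_t|)$. From the summary one can compute, in $\mathrm{poly}(n,1/\epsilon)$ time and space, a full-rank nPSD kernel whose expected total loss is at most $\opt_r+(c_0+\epsilon)N$.
\end{theorem}

The results of this section are proved in Appendix~\ref{app:stream}.

\section{Lower Bounds}\label{sec:lower}

Consider any stream of $T$ pairs. Let $\mL$ be skew-symmetric, with $L_{ij}^2$ equal to the fraction of baskets equal to $\{i,j\}$. Then $\det(\mL_{S_t})\ge1/T$ and $\det(\mI+\mL)\le\exp(\|\mL\|_F^2/2)=e$. So for streams of pairs,
\begin{equation}\label{eq:pairs}
\opt\le T(\log T+1).
\end{equation}
This shows that a symmetric kernel cannot achieve our guarantee. Take $n$ even and $T=n/2$ disjoint pairs. By the rescaling in the proof of Lemma~\ref{lem:basic}, we may assume $\tr\mK\le2$. Hadamard's inequality then shows that a symmetric kernel has total loss at least $-\sum_i\log K_{ii}\ge n\log(n/2)$. This exceeds \eqref{eq:pairs} by $\frac12\log\frac n{2e}$ per item.

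The next two bounds apply to algorithms that may output any distribution on subsets of $[n]$.

\begin{theorem}\label{thm:space}
For every $C>0$ there is $c>0$ such that the following hold for large $n$, on streams of at most $n^2$ pairs. A one-pass algorithm whose final output has expected total loss at most $\opt+CN$ on every such stream uses at least $cn^2$ bits. Every online learner has expected total loss at least $\opt+CN+cn^2$ on some such stream.
\end{theorem}

Our computational lower bound uses the hardness of noisy sparse parities, in the following form. Assumptions of this type go back to \citet{f02} and \citet{a03}.

\begin{assumption}\label{ass:xor}
There is $\alpha>0$ such that the following holds for every large enough constant $k$. Draw $n^{\alpha k}$ pairs $(R,y)$, where the sets $R$ are independent uniform $k$-subsets of $[n]$. In the null case, the bits $y$ are independent and uniform. In the planted case, $y=\sum_{i\in R}s_i\bmod2$ for one uniform $s\in\{0,1\}^n$, and each $y$ is flipped independently with probability $0.01$. Then no polynomial-time algorithm distinguishes the two cases with advantage $\Omega(1/\log n)$.
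\end{assumption}

\begin{theorem}\label{thm:hard}
Under Assumption~\ref{ass:xor}, for every integer $a\ge1$ there is $\epsilon>0$ with the following property. No online learner whose predicted probabilities are computable in time $\mathrm{poly}(n,T)$ has expected total loss at most $\opt+\epsilon N+n^aT^{1-1/a}$ on all streams. This holds even for baskets whose size is bounded in terms of $a$.
\end{theorem}

Both proofs are in Appendix~\ref{app:lower}.

\section{Conclusion}

Up to a constant per observed item, fitting an nPSD kernel is the convex problem of explaining baskets by singletons and pairs. That problem can be solved in one pass with updates confined to the current basket. We have not determined the best constant, and we have not evaluated the algorithms empirically. It also remains open whether a polynomial-time algorithm can compete with rank $r$, up to a constant per item, while outputting a kernel of rank $\mathrm{poly}(r)$.

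\appendix

\section{Convex Relaxation Details}\label{app:relax}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Expanding $\mK=\mL(\mI+\mL)^{-1}$ gives
\[
\mK+\mK^\top-2\mK^\top\mK=(\mI+\mL)^{-\top}(\mL+\mL^\top)(\mI+\mL)^{-1}\succeq0.
\]
Now let $\mL$ have finite total loss. The derivative in $\theta$ of the total loss of $e^\theta\mL$ is $T\mu(e^\theta\mL)-N$. The function $\mu(e^\theta\mL)$ is continuous and tends to $0$ as $\theta\to-\infty$. If $\mu(\mL)>N/T$, decrease $\theta$ from $0$ until it first equals $N/T$. This lowers the loss and preserves the rank.
\end{proof}

\subsection{The Determinant Inequality}

\begin{proof}[Proof sketch for Theorem~\ref{thm:had}]
We write $\det(\mK_S)$ as the squared norm of a vector of Pfaffians. Attaching a complex variable to each block turns this vector into a polynomial whose monomials are pairings. We bound its growth on all complex inputs, and then apply Cauchy's estimate to a high power.
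\end{proof}

We now give the details. Let $\mA$ be a complex skew-symmetric matrix indexed by $S$. Let $\mV$ be a complex matrix with columns $v_i$ for $i\in S$, and with rows indexed by a set $Q$ disjoint from $S$. Define
\[
\mG=\begin{pmatrix}\mA&\mV^\top\\-\mV&0\end{pmatrix},\qquad
\Psi(\mA,\mV)=\big(\Pf\mG_{S\cup J}\big)_{J\subseteq Q},
\]
where Pfaffians of odd order are zero.

\begin{lemma}\label{lem:pf}
If $\mA$ and $\mV$ are real, then $\|\Psi(\mA,\mV)\|^2=\det(\mV^\top\mV+\mA)$. In general,
\[
\|\Psi(\mA,\mV)\|^2\le\exp\Big(\frac1e\sum_i\|v_i\|^2+\frac1e\sum_{i<j}|A_{ij}|^2\Big).
\]
\end{lemma}

\begin{proof}
Every complex skew-symmetric matrix $\mG$ satisfies the classical identity
\[
\Big(\sum_U|\Pf\mG_U|^2\Big)^2=\det(\mI+\mG^*\mG)=\det\begin{pmatrix}\mI&\mG\\\overline\mG&\mI\end{pmatrix},
\]
where $U$ ranges over all sets of indices. Indeed, the sum is the squared norm of $\exp(\sum_{i<j}G_{ij}\,e_i\wedge e_j)$ in the exterior algebra. So both sides of the first equality are invariant under unitary congruence. Such a congruence reduces $\mG$ to a direct sum of $2\times2$ blocks and a zero block \citep{y61}, where the equality is immediate. The second equality uses $\mG^*=-\overline\mG$.

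Multiply the rows and columns of $\mG$ indexed by $S$ by a real number $s$. Divide the identity by $s^{4|S|}$ and let $s\to\infty$. Writing $\Psi=\Psi(\mA,\mV)$, we obtain
\[
\|\Psi\|^4=\det\begin{pmatrix}0&0&\mA&\mV^\top\\0&\mI&-\mV&0\\\overline\mA&\mV^*&0&0\\-\overline\mV&0&0&\mI\end{pmatrix}
=\det\begin{pmatrix}\mV^\top\overline\mV&\mA\\\overline\mA&\mV^*\mV\end{pmatrix},
\]
where the last step is a Schur complement. For real data this equals $\det(\mV^\top\mV+\mA)\det(\mV^\top\mV-\mA)$. These two matrices are nPSD and are transposes of each other, which proves the first claim.

In general, let $h_j+\mathrm{i}a_j$ be the eigenvalues of the last matrix. Its diagonal blocks form its Hermitian part, which is positive semidefinite. Its off-diagonal blocks form its anti-Hermitian part. In an orthonormal basis in which the matrix is triangular, $h_j$ and $\mathrm{i}a_j$ are the diagonal entries of these two parts. Hence
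\[
h_j\ge0,\qquad\sum_jh_j=2\sum_i\|v_i\|^2,\qquad\sum_ja_j^2\le4\sum_{i<j}|A_{ij}|^2.
\]
For $h\ge0$ we have $h^2+a^2\le\exp((2h+a^2)/e)$. To see this, fix $\sigma=2h+a^2$. The left side is convex in $h\in[0,\sigma/2]$, so it is at most $\max\{\sigma,\sigma^2/4\}$. Now apply $z\le e^{z/e}$ to $z=\sigma$ and $z=\sigma/2$. Multiplying over $j$ bounds $\|\Psi\|^8=\prod_j(h_j^2+a_j^2)$ by the fourth power of the claimed bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:had}]
Assume $\det(\mK_S)>0$. Write $\mK_S=\mV^\top\mV+\mA$ with $\mV$ real and $\mA$ skew-symmetric, so that $\omega_i=\|v_i\|^2$ and $\omega_{ij}=A_{ij}^2$. For $z\in\mathbb{C}^{\cE(S)}$, let $\Psi_z$ be the Pfaffian vector obtained after replacing $v_i$ by $z_iv_i$ and $A_{ij}$ by $z_{ij}A_{ij}$. Define the polynomial $F(z)=\Psi_{\bm1}^\top\Psi_z/\|\Psi_{\bm1}\|$. By Lemma~\ref{lem:pf} and Cauchy--Schwarz,
\[
F(\bm1)^2=\det(\mK_S),\qquad|F(z)|^2\le\exp\Big(\frac1e\sum_b\omega_b|z_b|^2\Big).
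\]
A nonzero term of $\Pf\mG_{S\cup J}$ matches each $i\in S$ either to some $j\in S$ or to an element of $J$. The first case contributes the factor $z_{ij}$ for the pair, and the second contributes $z_i$. So every monomial of $F$ is a pairing of $S$ whose blocks have $\omega_b>0$.

It follows that every monomial of $F^m$ has the form $z^{mx}$, where $x\in\cP(S)$ is supported on such blocks. There are at most $(m+1)^M$ of them. So one has a coefficient $c$ with $|c|\ge F(\bm1)^m/(m+1)^M$. For this $x$, set $z_b=0$ where $x_b=0$, and apply Cauchy's estimate on the torus $|z_b|^2=ex_b/\omega_b$ in the other variables. This gives
\[
|c|^2\prod_{b:\,x_b>0}\Big(\frac{ex_b}{\omega_b}\Big)^{mx_b}\le e^{m|x|}.
\]
Therefore $\det(\mK_S)\le(m+1)^{2M/m}\prod_{b:\,x_b>0}(\omega_b/x_b)^{x_b}$. Bound the product by its maximum over $\cP(S)$ and let $m\to\infty$.
\end{proof}

\subsection{Rounding}

Let $Z_S(w)=\sum_\pi\prod_{b\in\pi}w_b$, where $\pi$ ranges over the pairings of $S$. We first compare $Z_S$ with $D_S$. The proof follows the face-dimension method of \citet{o26}.

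\begin{lemma}\label{lem:entropy}
For positive $w$, we have $\log Z_S(w)\ge|w|-D_S(w)-\frac32|S|$.
\end{lemma}

\begin{proof}
For $x\in\cP(S)$, let $h(x)$ be the largest entropy of a distribution on pairings with mean $x$. Put $\kappa_b=\frac32|b|-1$, and
\[
\Phi(x)=-\sum_bx_b\log x_b+\sum_b\kappa_b(1-x_b)\log(1-x_b)-h(x).
\]
We claim that $\Phi\le0$. Granting this, use $-(1-z)\log(1-z)\le z$ and $\sum_b\kappa_bx_b=\frac32|S|-|x|$. Together with the Gibbs variational principle, these give, for every $x\in\cP(S)$,
\[
\log Z_S(w)\ge h(x)+\sum_bx_b\log w_b\ge\sum_bx_b\log\frac{w_b}{x_b}+|x|-\frac32|S|=|w|-\KL(x\|w)-\frac32|S|.
\]
This is the lemma, so it remains to prove the claim.

The function $h$ is concave on a polytope, hence lower semicontinuous \citep[Theorem 10.2]{r70}. So $\Phi$ attains its maximum at some $x$. Since $\Phi$ vanishes at vertices, it suffices to rule out that $x$ lies in the relative interior of a face $\mathcal F$ of dimension $q\ge1$. Let $B=\{b:0<x_b<1\}$, and let $U$ be the union of the blocks in $B$. The coordinates outside $B$ are constant on $\mathcal F$. So we may regard $\mathcal F$ as a face of $\cP(U)$, and $\sum_{b\in B}|b|x_b=|U|$.

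\emph{Dimension.} By \citet{e65}, $\cP(U)$ is described by nonnegativity, the $|U|$ equations $\sum_{b\ni i}x_b=1$, and one inequality for each odd subset of size at least $3$. Every integral objective has an optimal dual solution whose odd sets form a laminar family \citep{cm78}. Hence the normal cone of $\mathcal F$ is a finite union of cones, each generated by tight constraints whose odd sets are laminar. One of these cones has the same dimension as the normal cone. So the affine hull of $\mathcal F$ is cut out of $\R^B$ by the $|U|$ equations and one laminar family of odd sets.

Each set in this family is partitioned by its maximal proper subsets in the family and its remaining elements. The number of parts is odd and greater than one, so it is at least three. The family therefore has at most $(|U|-1)/2$ members, and
\begin{equation}\label{eq:dim}
q\ge|B|-\tfrac32|U|+\tfrac12.
\end{equation}

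\emph{Curvature.} On the relative interior of $\mathcal F$, the function $-h$ is the Legendre dual of the log-partition function of the vertices of $\mathcal F$ \citep[Section 3]{wj08}. So it is smooth there. Let $\bm\Sigma$ be the covariance matrix of the maximum-entropy distribution with mean $x$. Its range is the tangent space of $\mathcal F$, and the Hessian of $-h$ on that space is the pseudoinverse $\bm\Sigma^+$. Since $x$ is a maximum, the matrix
\[
\bm\Sigma^++\diag\Big(\frac{\kappa_b}{1-x_b}-\frac1{x_b}\Big)_{b\in B}
\]
is negative semidefinite on the range of $\bm\Sigma$. Multiply it by $\bm\Sigma$ and take the trace. As $\Sigma_{bb}=x_b(1-x_b)$, we get
\[
0\ge q+\sum_{b\in B}\big(\kappa_bx_b-(1-x_b)\big)=q-|B|+\tfrac32|U|.
\]
This contradicts \eqref{eq:dim}.
\end{proof}

The next lemma is the inhomogeneous form of an inequality of \citet{b99}.

\begin{lemma}\label{lem:gauss}
Let $q\not\equiv0$ be a nonnegative polynomial of degree at most $2$ in independent standard Gaussians. Then $\E\log q\ge\log\E q-\gamma-\log2$.
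\end{lemma}

\begin{proof}
The polynomial $q/\E q$ is a convex combination of squares of affine forms, each square having mean $1$. By concavity of the logarithm, it suffices to treat $q=(g+a)^2$ for one standard Gaussian $g$. This variable is $\chi^2$ with $1+2J$ degrees of freedom, where $J$ is Poisson with mean $\lambda=a^2/2$. So $\E\log q=\log2+\E\,\psi(J+\frac12)$, where $\psi$ is the digamma function. At $\lambda=0$ this equals $-\gamma-\log2$. Its derivative in $\lambda$ is $\E\,(J+\frac12)^{-1}\ge(\lambda+\frac12)^{-1}$, and the right side is the derivative of $\log\E q=\log(1+2\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relax}]
(a) By Lemma~\ref{lem:basic}, $\mK$ is nPSD and $\|\mK\|_F^2\le\tr\mK=\mu(\mL)$. Hence $\sum_i\omega_i=\mu(\mL)$ and $\sum_{i<j}\omega_{ij}\le\mu(\mL)/2$, so $|u|\le c_1\mu(\mL)$. By Theorem~\ref{thm:had},
\[
-\ell_S(\mL)\le\log\det(\mK_S)\le\max_{x\in\cP(S)}\sum_bx_b\log\frac{eu_b}{x_b}=|u|-D_S(u).
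\]

(b) Expand $\det(\mL(w)_S)$ over permutations. A permutation with a cycle of length at least $3$ contains some Gaussian to the first power, so its term has mean zero. In the other terms, a fixed point contributes $w_i$ and a transposition contributes $g_{ij}^2w_{ij}$. So $\E\det(\mL(w)_S)=Z_S(w)$. By Jensen's inequality,
\[
\E\log\det(\mI+\mL(w))\le\log\sum_{U\subseteq[n]}Z_U(w)\le\log\prod_b(1+w_b)\le|w|.
\]
Next, reveal the Gaussians in $|S|$ groups $\{g_{ij}:j\in S,\ j>i\}$, one for each $i\in S$. Group $i$ occurs only in row $i$ and column $i$. Fix the earlier groups and average over the later ones. The determinant then becomes a nonnegative polynomial of degree at most $2$ in group $i$. By induction, this polynomial is almost surely nonzero. Applying Lemma~\ref{lem:gauss} to each group gives
\[
\E\log\det(\mL(w)_S)\ge\log Z_S(w)-(\gamma+\log2)|S|.
\]
The last two displays and Lemma~\ref{lem:entropy} prove (b).

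For the final statement, the left inequality follows from (a) and Lemma~\ref{lem:basic}. The right inequality follows from (b), since by \eqref{eq:floor} the infimum may be taken over positive $w$.
\end{proof}

\section{Online Learning Details}\label{app:online}

\begin{lemma}\label{lem:regret}
For every stream and every $u\in\R^\cE_{\ge0}$, the weights of Algorithm~\ref{alg:online} satisfy
\[
\sum_{t=1}^TD_{S_t}(w^t)\le\sum_{t=1}^TD_{S_t}(u)+\delta T(3+2|u|)+\frac{3M\log M}{\delta}\log_2(2T).
\]
\end{lemma}

\begin{proof}
Assume that the right side is finite. Consider one step, with basket $S$, weights $w$ and fractional pairing $x$. Let $y\in\cP(S)$ attain $D_S(u)$. Put $\rho_b=x_b/w_b$ and $s_b=\eta^{-1}\log(1+\eta\rho_b)\ge0$. By \eqref{eq:proj},
\[
D_S(w)\le\KL(x\|w)\le\delta+|w|-|x|+\sum_{b:\,y_b>0}y_b\log\rho_b.
\]
Subtracting $D_S(u)=\KL(y\|u)$ gives
\[
D_S(w)-D_S(u)\le\delta+|w|-|x|-|u|+\sum_{b:\,y_b>0}\Big(y_b\log\frac{u_bs_b}{y_b}+y_b+y_b\log\frac{\rho_b}{s_b}\Big).
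\]
Since $\log z\le z-1$, the first two terms in the bracket sum to at most $u_bs_b$. Since $z/\log(1+z)\le1+z$ and $y_b\le1$, the third is at most $\log(1+\eta\rho_b)=\eta s_b$. Thus
\begin{equation}\label{eq:step}
D_S(w)-D_S(u)\le\delta+|w|-|x|-|u|+\sum_{b\in\cE}(u_b+\eta)s_b.
\end{equation}

We sum \eqref{eq:step} over the first $m\le\tau$ steps of the epoch that starts at time $\tau$. In this epoch $\eta=(\log M)/(\delta\tau)$. Each step multiplies $w_b$ by $e^{\eta s_b}/(1+\eta)$. The weight starts at $1/M$ and never exceeds $1$. So the sum of $s_b$ over these steps is at most
\[
\eta^{-1}\big(\log M+m\log(1+\eta)\big)\le\delta\tau+m.
\]
If $w'$ denotes the updated weights, then $|w|-|x|=(1+1/\eta)(|w|-|w'|)$. These terms telescope to at most $1+1/\eta\le1+\delta\tau$, because $M\ge3$. The epoch therefore contributes at most
\[
\delta m+1+\delta\tau+\delta\tau|u|+\eta M(\delta\tau+\tau)\le\delta m+\delta\tau(1+|u|)+\frac{3M\log M}\delta.
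\]
At most $\log_2(2T)$ epochs start by time $T$, and their values of $\tau$ sum to at most $2T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
\emph{Loss.} Let $\mL$ be nPSD with $\mu(\mL)\le N/T$, and take $u$ from Theorem~\ref{thm:relax}(a). Then $T|u|\le N$ and $\sum_tD_{S_t}(u)\le\sum_t\ell_{S_t}(\mL)+c_1N$. Also $T\le N$, so $\delta T(3+2|u|)\le5\delta N\le\epsilon N$. The weights $w^t$ do not depend on the Gaussians. Hence Theorem~\ref{thm:relax}(b) and Lemma~\ref{lem:regret} give
\[
\E\sum_t\ell_{S_t}(\mL_t)\le\sum_t\ell_{S_t}(\mL)+(c_0+\epsilon)N+\frac{18M\log M}\epsilon\log_2(2T).
\]
Take the infimum over $\mL$, using Lemma~\ref{lem:basic}.

\emph{Space.} After $m$ steps of an epoch, we store the common factor $(1+\eta)^m$ and the values $(1+\eta)^mw_b$. A step changes only those values with $b\in\cE(S_t)$. Each value is tagged with the epoch in which it was written, and a value with an old tag is read as $1/M$. So a reset, or an access to one weight, takes time $O(1)$. With the Gaussians, we store $O(n^2)$ numbers.

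\emph{Time.} It remains to find $x$ satisfying \eqref{eq:proj}. Let $k=|S_t|$. Let $x^\circ$ be the average of the pairings of $S_t$ that contain at most one pair. Then $x^\circ_b\ge k^{-2}$ for $b\in\cE(S_t)$. Put $\cP_\sigma=(1-\sigma)\cP(S_t)+\sigma x^\circ$. All weights lie between $M^{-1-1/\delta}$ and $1$. So on $\cP_\sigma$, in the coordinates $\cE(S_t)$, the Hessian of $\KL(\cdot\|w)$ is at most $k^2/\sigma$. Its gradient entries $\log(x_b/w_b)$ have absolute value at most
\[
\Gamma=\log(k^2/\sigma)+(1+1/\delta)\log M.
\]
Choose $1/\sigma=\mathrm{poly}(k,\log n,1/\delta)$ so that $2k\sigma\Gamma\le\delta/2$.

For a convex function with Hessian at most $\beta$ on a convex set of diameter $\Delta$, the Frank--Wolfe method finds a point with duality gap at most $\xi$ in $O(\beta\Delta^2/\xi)$ linear optimizations \citep[Theorem 2]{j13}. Here $\Delta^2\le2k$. So $O(k^3/(\sigma\delta))$ weighted matching computations on $S_t$ give $x\in\cP_\sigma$ for which the left side of \eqref{eq:proj} is at most $\delta/2$ for all $y\in\cP_\sigma$. Every point of $\cP(S_t)$ is within $\ell_1$ distance $2k\sigma$ of $\cP_\sigma$, so \eqref{eq:proj} follows.
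\end{proof}

\section{Streaming Maximum Likelihood Details}\label{app:stream}

Write $\overline D(w)=\frac1T\sum_tD_{S_t}(w)$. A reservoir of $m$ baskets lets us simulate $m$ independent uniform draws $S'_1,\dots,S'_m$ from the stream. When $j$ distinct positions have been drawn, repeat a uniformly chosen one of them with probability $j/T$. Otherwise take a uniformly chosen unused position from the reservoir.

In the next three proofs, $\mL$ is an nPSD comparator with finite total loss and $\mu(\mL)\le N/T$, and $u$ is given by Theorem~\ref{thm:relax}(a). By that theorem and Lemma~\ref{lem:basic}, to prove Theorems~\ref{thm:stream} and~\ref{thm:lowrank} it suffices to compute, without knowing $\mL$, positive weights $\widehat w$ with
\begin{equation}\label{eq:goal}
\E\,\overline D(\widehat w)\le\overline D(u)+\epsilon N/T.
\end{equation}
We then output $\widehat\mL=\mL(\widehat w)$, using fresh Gaussians.

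\begin{proof}[Proof of Theorem~\ref{thm:stream}]
Run Algorithm~\ref{alg:online} on $S'_1,\dots,S'_m$, and let $\widehat w$ be the average of $w^1,\dots,w^m$. The vector $w^j$ is independent of $S'_j$. By convexity and Lemma~\ref{lem:regret},
\[
\E\,\overline D(\widehat w)\le\frac1m\sum_{j=1}^m\E\,D_{S'_j}(w^j)\le\overline D(u)+\delta(3+2|u|)+\frac{3M\log M\log_2(2m)}{\delta m}.
\]
For a suitable $m=O(\epsilon^{-2}n^2\log^2(n/\epsilon))$, the last term is at most $\delta$. Since $\max\{1,|u|\}\le N/T$ and $\delta=\epsilon/6$, we obtain \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mult}]
By Lemma~\ref{lem:basic}, column $i$ of $\mK$ has squared norm at most $K_{ii}$. So $P_\mL(S)\le\det(\mK_S)\le\prod_{i\in S}K_{ii}^{1/2}$. Let $p_i\le p$ be the frequency of item $i$. Since $\sum_iK_{ii}\le N/T=\sum_ip_i$, we have $\sum_ip_i\log(K_{ii}/p_i)\le0$. Hence
\[
\sum_t\ell_{S_t}(\mL)\ge\frac T2\sum_ip_i\log\frac1{p_i}\ge\frac N2\log\frac1p.
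\]
Thus $N\le2\,\opt/\log(1/p)$. Finally, $2(c_0+0.1)<7$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowrank}]
The summary consists of the item counts and a reservoir of $m$ baskets. In this proof, $\delta$ is a small constant multiple of $\epsilon$, and $R=2r/\delta$. Let $p_i$ be the frequency of item $i$ plus $1/n$, so that $\sum_ip_i\le2r$. Let $\cW$ be the set of $w\in\R^\cE_{\ge0}$ with $|w|\le r$ for which there are vectors $\alpha_i,\beta_i$ of norm at most $R$ satisfying
\[
w_{ij}=p_ip_j\langle\alpha_i,\beta_j\rangle\qquad(i<j).
\]
This convex set is described by a semidefinite program in the Gram matrix of the vectors. Define $f_i=\delta/n$ and $f_{ij}=\delta p_ip_j/(2r^2)$, so that $|f|\le2\delta$.

The algorithm minimizes $\frac1m\sum_jD_{S'_j}(w+f)$ over $w\in\cW$ to within $\delta$, and returns $\widehat w=w+f$. The objective is convex and can be evaluated to inverse-polynomial accuracy as in Appendix~\ref{app:online}. Its Lipschitz constant is polynomial, since every $f_b$ is at least an inverse polynomial. So the ellipsoid method solves the program in polynomial time.

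\emph{$\cW$ contains a good point.} Suppose that $\mL$ has rank at most $r$. Lemma~\ref{lem:basic} gives $\|\mK\|\le1$. So $\mA=(\mK-\mK^\top)/2$ has rank at most $2r$ and operator norm at most $1$. Its singular value decomposition gives $A_{ij}=\langle a_i,a'_j\rangle$ with
\[
\|a_i\|^2=\|a'_i\|^2=\lambda_i:=\big((\mA^\top\mA)^{1/2}\big)_{ii},\qquad\sum_i\lambda_i\le2r.
\]
Let $\theta_i=\min\{1,Rp_i/\lambda_i\}$ and $u'_b=u_b\prod_{i\in b}\theta_i$. Then $|u'|\le|u|\le r$. The vectors $\alpha_i=\theta_i\,a_i\otimes a_i/(ep_i)$ and $\beta_i=\theta_i\,a'_i\otimes a'_i/p_i$ show that $u'\in\cW$. Every $x\in\cP(S)$ covers each item of $S$ with total weight one, so $D_S(u')\le D_S(u)+\sum_{i\in S}\log(1/\theta_i)$. As $\log(1/\theta_i)\le\lambda_i/(Rp_i)$, averaging over the stream and using \eqref{eq:floor} gives
\begin{equation}\label{eq:good}
\overline D(u'+f)\le\overline D(u)+3\delta.
\end{equation}

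\emph{The sample is accurate on all of $\cW$.} The pairing into singletons shows that
\[
0\le D_{S_t}(w+f)\le r\log(n/\delta)+r+2\qquad(w\in\cW).
\]
By the Johnson--Lindenstrauss lemma, the vectors $\alpha_i,\beta_i$ can be replaced by vectors of norm at most $2R$ in dimension $q=O(\zeta^{-2}\log n)$, changing each inner product by at most $\zeta R^2$. Rounding their coordinates to multiples of $\zeta R/\sqrt q$ adds an error $O(\zeta R^2)$. Take $\zeta$ to be a small constant multiple of $\delta^2/(r^3R^2)$. Also round each $w_i$ down to a multiple of $\delta^2/(rn)$.

The rounded data divides $\cW$ into $\exp(n\cdot\mathrm{poly}(r,\log n,1/\delta))$ cells. Two points $w,w'$ of one cell satisfy $|w_b-w'_b|\le(\delta/r)f_b$ for all $b$. The entries of $w+f$ and $w'+f$ are then within a factor $1+\delta/r$ of each other. Since $|x|\le r$ on $\cP(S_t)$, this implies $|D_{S_t}(w+f)-D_{S_t}(w'+f)|\le3\delta$. Apply Hoeffding's inequality to one point of each cell, and take a union bound. For a suitable $m=n\cdot\mathrm{poly}(r,\log n,1/\delta)$, we get
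\[
\E\sup_{w\in\cW}\Big|\frac1m\sum_{j=1}^mD_{S'_j}(w+f)-\overline D(w+f)\Big|=O(\delta).
\]
With \eqref{eq:good}, this gives $\E\,\overline D(\widehat w)\le\overline D(u)+O(\delta)$, which implies \eqref{eq:goal}.
\end{proof}

\section{Lower Bound Details}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:space}]
Let $m=\binom n2$ and $T=\lfloor me^{-2C-2}\rfloor$. Draw $T$ independent uniform pairs. By \eqref{eq:pairs}, we always have
\[
\opt+CN\le T(\log T+1+2C)\le T\log m-T.
\]
Any online learner has expected loss at least $\log m$ on each pair. This proves the second claim.

For the first claim, fix the coins of an algorithm that uses $s$ bits. It has at most $2^s$ possible outputs. Each fixed distribution $Q$ satisfies $\E\prod_t\big(mQ(S_t)\big)\le1$. So the actual output $\widehat Q$ satisfies $\E\prod_t\big(m\widehat Q(S_t)\big)\le2^s$. By Jensen's inequality, its expected total loss is at least $T\log m-s\log2$. Averaging over the coins, we conclude that $s\log2\ge T$.
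\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $J=\lceil20\sqrt k\rceil$. Choose $k$ so large that Assumption~\ref{ass:xor} applies, $J<k$, and $a^2+1+J<\alpha k$. Put $\epsilon=0.1/(k+1)$ and $T=n^{a^2+1}$. We turn a learner with the stated guarantee into a distinguisher.

\emph{The stream.} Call the last $J$ variables auxiliary, and guess their values at random. In the planted case, the guess is right with probability $2^{-J}$. For $0\le j\le J$, a fraction $\Theta(n^{-j})$ of all $k$-sets meet the auxiliary variables in exactly the first $j$ of them. Substituting the guessed values turns such a sample into an equation on a uniform $(k-j)$-subset of $[n-J]$. Except with exponentially small probability, we thus obtain at least $T$ equations of each size in $W=\{k-J,\dots,k\}$.

Let $\nu$ be the distribution that includes each element of $[n-J]$ independently with probability $p=(k-J/2)/(n-J)$. By Chebyshev's inequality, the size lies in $W$ with probability at least $0.99$. Let $\nu_W$ be $\nu$ conditioned on this event. Drawing sizes according to $\nu_W$, we obtain $T$ independent equations $(R,y)$ with $R\sim\nu_W$. Add an item $0$, and encode $(R,y)$ as the basket $R$ if $y=0$ and as $R\cup\{0\}$ if $y=1$. In the null case, the baskets have distribution $U(R,y)=\nu_W(R)/2$.

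\emph{A good kernel in the planted case.} Let $\bm\Omega_m$ be the $m\times m$ skew-symmetric matrix with ones above the diagonal. Its determinant is $1$ for even $m$ and $0$ for odd $m$. Bordering gives
\[
\det\big(\bm\Omega_m+\tfrac1{99}\bm1\bm1^\top\big)=\det\bm\Omega_m+\tfrac1{99}\det\bm\Omega_{m+1}.
\]
So $\bm\Omega_m+\frac1{99}\bm1\bm1^\top$ is nPSD, with principal minors $1$ in even order and $1/99$ in odd order. Place this matrix on the items $\{0\}\cup\{i\le n-J:s_i=1\}$, and the identity on the other items. Multiply every row and column other than $0$ by $\sqrt{p/(1-p)}$. The result is an nPSD kernel $\mL$. It has $P_\mL(R,y)=0.99\,\nu(R)$ if $s$ satisfies the equation, and $0.01\,\nu(R)$ otherwise. When the guess is right,
\[
\E\log\frac{P_\mL(S_t)}{U(S_t)}\ge\log(2\cdot0.99)+0.99\log0.99+0.01\log0.01>0.6.
\]

\emph{The test.} Run the learner to obtain predictions $Q_t$, and accept if
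\[
X:=\sum_{t=1}^T\log\frac{Q_t(S_t)}{U(S_t)}\ge0.2\,T.
\]
In the null case $\E\,e^X\le1$, so we accept with probability at most $e^{-0.2T}$. In the planted case with the right guess, we have $\epsilon N\le0.1T$ and $n^aT^{1-1/a}=o(T)$. The learner's guarantee then gives $\E X\ge0.4T$ for large $n$. Also $X\le O(T\log n)$ always, since $U\ge n^{-O(1)}$ on its support. So in the planted case we accept with probability $\Omega(2^{-J}/\log n)$. As $J$ is a constant, this contradicts Assumption~\ref{ass:xor}.
\end{proof}

\end{document}
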